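# Short proofs for implied-demand covers in single-source capacitated facility location with customer preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Implied-demand covers were introduced by Büsing, Leitner and Wrede to derive cutting planes for the *single-source capacitated facility location problem with customer preferences (SSCFLPCP)*. We give simpler, self-contained proofs of their two central results. First, deciding whether a facility has an implied-demand cover of at most a given size is strongly NP-complete, whereas a minimal cover, if one exists, can be found in polynomial time. Our reduction uses unit demands and strict preferences, and it makes implied-demand covers coincide with set covers. Second, the inequalities **RemOBO** are valid and dominate the corresponding inequalities **RemElem** and **RemAll**. Here, we replace an iterated strengthening procedure by an argument about a single customer.

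**Keywords:** facility location, customer preferences, valid inequalities, computational complexity

## 1 Introduction

In facility location problems with customer preferences, a planner opens facilities and every customer uses an open facility they like best. The assignment of one customer then reveals that certain facilities are closed, which may force other customers to the same facility. If capacities are limited, a small set of customers can therefore overload a facility through the demand it brings along. Büsing et al. (2024a) call such a set an *implied-demand cover*.

Their article does not designate a single main theorem. Its central complexity result is Theorem 1, and its sequence of strengthened cover inequalities culminates in Theorem 6. We prove both from the definitions. More specifically:

- We prove their Theorem 1 by constructing instances in which the implied-demand covers are exactly the set covers of a set system. The only external result used is the NP-completeness of *set cover*.
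- We prove their Theorem 6 by considering the last customer of the cover who is not assigned to the covered facility. Their Theorems 4 and 5 follow as consequences.

Section 2 discusses earlier work and the ideas we take from it. Section 3 states the problem and the notation. Section 4 contains the proofs, and Section 5 concludes.

## 2 Related work

Preference orderings in facility location go back to Hanjoul and Peeters (1987). For the uncapacitated problem, Cánovas et al. (2007) observe that nested preference sets make one assignment imply another. Büsing et al. (2024a) combine this observation with capacities. Covers that account for implied items also occur, under the name *induced covers*, in work on the precedence-constrained knapsack problem, see, e.g., Park and Park (1997) and van de Leensel et al. (1999).

Later articles study the complexity of the SSCFLPCP itself (Büsing et al., 2024b) and variants with stable allocations (Domínguez and Jaime-Alcántara, 2025). We know of no proofs of the two theorems other than those of their authors. All theorem numbers and comparisons refer to the preprint of 27 August 2024; we have not compared the text of later versions.

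From that preprint we take the choice of set cover as the starting problem and the idea of expressing membership in a set by nested preference sets. The two elementary facts (a) and (b) in Section 4.2 are used there as well. Padding an instance with copies, greedy deletion and the choice of an extremal index are standard devices. Our contribution is a reduction that preserves the whole family of solutions, and a validity proof that needs no intermediate inequalities.

## 3 Problem definition and notation

An instance of the SSCFLPCP consists of customers $I$ with demands $d_i\in\mathbb N_0$ and facilities $J$ with capacities $Q_j\in\mathbb N_0$. It also specifies opening and assignment costs, which play no role here. Every customer $i$ has a complete weak ordering of $J$. We write $J_{ij}^{<}$ for the set of facilities that $i$ strictly prefers to $j$, and $J_{ij}^{\le}$ for the set of those that $i$ likes at least as much as $j$. Preferences are *strict* if there are no ties.

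A *solution* is a set $F\subseteq J$ of open facilities together with an assignment $\Lambda:I\to F$. The demand assigned to each $j\in F$ must be at most $Q_j$, and no customer $i$ may strictly prefer an open facility to $\Lambda(i)$. We set $x_{ij}=1$ if $\Lambda(i)=j$ and $x_{ij}=0$ otherwise.

An inequality is *valid* if every solution satisfies it. It *dominates* another inequality if it implies the latter for all real vectors $x\ge 0$ with $\sum_{a\in J}x_{ia}=1$ for all $i\in I$. In particular, the implication then holds on the linear relaxation of the formulation of Büsing et al. (2024a).

**Definition 1** (Implied Customers and Demand). *Customer $i$ implies customer $l$ at facility $j$ if $l=i$ or $J_{lj}^{\le}\subseteq J_{ij}^{<}\cup\{j\}$. For $C\subseteq I$, the implied demand $\mathcal D(C,j)$ is the total demand of the customers implied at $j$ by at least one member of $C$.*

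**Definition 2** (Implied-Demand Cover). *A set $C\subseteq I$ is an implied-demand cover for $j$ if $\mathcal D(C,j)>Q_j$. It is minimal if deleting any one member destroys this property, and minimum if it has the smallest cardinality among all implied-demand covers for $j$.*

Note that $\mathcal D(C,j)$ can be computed in polynomial time and does not decrease when $C$ grows.

## 4 Implied-demand covers and cover-based inequalities

We first treat the complexity of finding implied-demand covers and then the inequalities derived from them. The two proofs are independent.

### 4.1 Complexity of finding implied-demand covers

The idea of the reduction is to identify each customer with the set of facilities they prefer to $j$. Implication then becomes inclusion, and a collection of sets implies a singleton exactly if it covers its element. If the singletons carry almost all of the demand, the implied demand measures how many elements are covered.

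**Theorem 1** (Büsing et al. (2024a), Theorem 1). *Given an instance, a facility $j$ and an integer $K$, deciding whether $j$ has an implied-demand cover with at most $K$ customers is strongly NP-complete. This holds even for unit demands and strict preferences. In any instance, one can compute a minimal implied-demand cover for $j$, or determine that there is none, in polynomial time.*

*Proof.* The problem is in NP, since we can evaluate $\mathcal D(C,j)$. We reduce from *set cover*, which is NP-complete (Karp, 1972): given finite sets $S_1,\dots,S_m$ with union $U\neq\emptyset$ and an integer $K$, decide whether at most $K$ of the sets have union $U$.

For every $u\in U$, append $m+1$ copies of $\{u\}$ to the list of sets, and denote the resulting list by $(S_i)_{i\in I}$. The minimum size of a set cover is unchanged, because each appended set is contained in an original one.

Take $I$ as the set of customers, all with demand one. Take $J=U\cup\{j\}$ as the set of facilities, where $j\notin U$ and
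$$Q_j=(m+1)|U|-1 .$$
The other capacities and the costs are irrelevant; set them to $|I|$. Customer $i$ ranks, without ties, first the facilities in $S_i$, then $j$, and then the rest. By Definition 1, customer $i$ implies customer $l$ at $j$ if and only if $S_l\subseteq S_i$.

Let $C\subseteq I$ and $W=\bigcup_{i\in C}S_i$. Then $C$ implies exactly $(m+1)|W|$ appended customers and at most $m$ original ones. Hence
$$
\begin{aligned}
\mathcal D(C,j)&\ge (m+1)|U|>Q_j &&\text{if } W=U,\\
\mathcal D(C,j)&\le (m+1)(|U|-1)+m=Q_j &&\text{if } W\ne U.
\end{aligned}
$$
Thus the implied-demand covers for $j$ are exactly the set covers in the list $(S_i)_{i\in I}$. The construction takes polynomial time and its numbers are polynomially bounded, which proves strong NP-completeness.

For the last claim, there is no implied-demand cover if $\mathcal D(I,j)\le Q_j$. Otherwise, start with $C=I$, visit each customer $i$ once, and delete $i$ from $C$ if $\mathcal D(C\setminus\{i\},j)>Q_j$. The result is an implied-demand cover. It is minimal because, by monotonicity, a customer who could not be deleted when visited cannot be deleted from a smaller set either. □

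In the original reduction, the capacity is $K+|U|-1$, so the set of implied-demand covers depends on $K$. The proof therefore passes to an auxiliary problem that counts non-implied customers, and it recovers a set cover through two arguments by contradiction. It also normalises the set system and introduces a separate facility for each customer. None of these steps is needed above. In exchange, we use more customers, namely $m+(m+1)|U|$.

Since our instance does not depend on $K$, approximation hardness carries over too.

**Corollary 1.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate a minimum implied-demand cover within a factor of $(1-\varepsilon)\ln(|J|-1)$, even for unit demands and strict preferences.*

*Proof.* Approximating set cover within a factor of $(1-\varepsilon)\ln|U|$ is NP-hard (Dinur and Steurer, 2014). Our instance has $|J|-1=|U|$ and the same optimal value. Any implied-demand cover yields a set cover by at most as many original sets, by replacing each appended singleton with an original set that contains it. □

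### 4.2 Strengthened implied-demand cover inequalities

We return to arbitrary instances, in which ties are allowed. Let $C=\{i_1,\dots,i_n\}$ be an implied-demand cover for $j$, listed in any order. For $1\le k<n$, define
$$
A_k=J_{i_kj}^{\le}\setminus\Big(\{j\}\cup\bigcup_{t>k}J_{i_tj}^{<}\Big),
\qquad
B_k=J_{i_kj}^{\le}\setminus\big(\{j\}\cup J_{i_nj}^{<}\big).
$$
In this notation, inequalities (9), (8), (7) and (3) of Büsing et al. (2024a) read, respectively,
$$x_{i_nj}\le\sum_{k=1}^{n-1}\sum_{a\in A_k}x_{i_ka},\tag{RemOBO}$$
$$x_{i_nj}\le\sum_{k=1}^{n-1}\sum_{a\in B_k}x_{i_ka},\tag{RemAll}$$
$$\sum_{k=2}^{n}x_{i_kj}\le n-2+\sum_{a\in A_1}x_{i_1a},\tag{RemElem}$$
$$\sum_{k=1}^{n}x_{i_kj}\le n-1.\tag{IC}$$
As in their article, **RemElem** is defined only for $n\ge2$. Since any customer of $C$ can be listed first or last, all members of their four families arise in this way.

**Theorem 2** (Büsing et al. (2024a), Theorems 4–6). *For every implied-demand cover and every ordering of it, inequality **RemOBO** is valid. It dominates the corresponding inequalities **RemAll** and, if $n\ge2$, **RemElem**, each of which dominates **IC**. In particular, all of these inequalities are valid.*

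*Proof.* Consider a solution $(F,\Lambda)$. We may assume $\Lambda(i_n)=j$, since otherwise the left-hand side of **RemOBO** is zero. Every customer $l$ then satisfies

(a) $\Lambda(l)\in J_{lj}^{\le}$, because $j$ is open;

(b) $\Lambda(l)\notin J_{ij}^{<}$ for all $i$ with $\Lambda(i)=j$, because $\Lambda(l)$ is open.

By (a), (b) and Definition 1, if $\Lambda(i)=j$ and $i$ implies $l$ at $j$, then $\Lambda(l)=j$. As $\mathcal D(C,j)>Q_j$, some member of $C$ is therefore not assigned to $j$. Let $i_k$ be the *last* such member. Then $k<n$ and $i_{k+1},\dots,i_n$ are all assigned to $j$, so (a) and (b) give $\Lambda(i_k)\in A_k$. The right-hand side of **RemOBO** is thus at least one, which proves validity.

For dominance, let $x\ge0$ satisfy $\sum_{a\in J}x_{ia}=1$ for all $i\in I$. Since $A_k\subseteq B_k\subseteq J\setminus\{j\}$, we have
$$
\sum_{a\in A_k}x_{i_ka}\;\le\;\sum_{a\in B_k}x_{i_ka}\;\le\;1-x_{i_kj}\qquad(1\le k<n).
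$$
Applied for all $k$, the first bound turns **RemOBO** into **RemAll**, and the second turns **RemAll** into **IC**. For $n\geq 2$, applying both bounds for $2\le k<n$ turns **RemOBO** into **RemElem**, and applying both for $k=1$ turns **RemElem** into **IC**. □

The original proofs proceed in the opposite direction. They start from **IC**, substitute assignment equations, justify the deletion of two groups of variables, and repeat this customer by customer. Choosing the last customer not assigned to $j$ replaces the entire iteration. Theorem 2 also applies to classical covers, since $\sum_{i\in C}d_i>Q_j$ implies $\mathcal D(C,j)>Q_j$.

**Remark.** The extended and lifted inequalities (Theorems 2 and 3 of the preprint) are separate results, which we neither use nor reprove. The former does not hold as stated there. Take customers $1,\dots,5$ with unit demands and strict preferences, whose sets $J_{ij}^{<}$ are $\{a_1,a_3\}$, $\{a_2,a_3\}$, $\{a_3\}$, $\{a_4\}$ and $\{a_5\}$. Let $Q_j=2$ and $Q_{a_3}=3$. Then $\{1,2\}$ is an implied-demand cover. Deleting either member lowers its implied demand by one, and adding first $4$ and then $5$ raises it by one each time. That theorem would therefore give $x_{1j}+x_{2j}+x_{4j}+x_{5j}\le1$. However, opening $j$ and $a_3$ yields a solution that assigns both $4$ and $5$ to $j$.

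## 5 Conclusion

We have reproved the complexity theorem for implied-demand covers and the validity and dominance of the strengthened implied-demand cover inequalities. The first proof shows that set cover is a special case of the minimum implied-demand cover problem, which also yields logarithmic inapproximability. The second gives the terms of **RemOBO** a direct meaning: $A_k$ contains every facility that can serve $i_k$ when $i_k$ is the last member of the cover not served by $j$. The complexity of separation at extreme points of the linear relaxation, raised by Büsing et al. (2024a), is not addressed here.
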